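# The Cost of Choosing Rows for Partial Augmentation of a Rank-Deficient Leading Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set-up cost of saddle point preconditioners that augment a semidefinite leading block of nullity $k$ with selected constraint rows. The leading block is accessed through matrix–vector products, and its nonzero eigenvalues lie in $[1/\kappa,1]$. If $k\ge 70(p+1)$ and there are $m\ge 2k\sqrt\kappa$ constraints, we show that every randomized algorithm needs $\Omega(k\sqrt\kappa/(p+1))$ products in the worst case to find $k+p$ rows that make the block definite. This holds even when $k$ is known and the saddle point matrix has condition number below 3. We then give an algorithm that attains the bound up to a power of $\log m$, provided the constraint matrix is well conditioned on the null space of the leading block.

## 1. Introduction

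Let
$$
\mathcal K=\begin{bmatrix}A&B^T\\ B&0\end{bmatrix}
$$
be nonsingular, with $B\in\mathbb R^{m\times n}$ and with $A\in\mathbb R^{n\times n}$ symmetric positive semidefinite of nullity $k\ge1$.

Bradley [4] constructs two ideal $3\times3$ block preconditioners for $\mathcal K$. The block diagonal preconditioner $\mathcal P_{3,D}$ is ideal under *minimal independence*, meaning that exactly $k$ rows of $B$ lie outside the row space of $A$. The block triangular preconditioner $\mathcal P_{3,T}$ needs no such assumption. Both start from $k$ rows $B_2$ of $B$ for which $A+B_2^TB_2$ is positive definite, and [4, Section 5] notes that these rows may be hard to identify. Bradley and Greif [5, Section 4.1] later use a heuristic that accepts extra rows, remarking that a well-conditioned choice of exactly $k$ rows calls for knowledge of $\ker(A)$.

We ask how far the cost of this step can be reduced, and how much extra rows can save. Two definitions make the question precise.

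**Definition 1.1 (Augmenting set).** For $S\subseteq\{1,\dots,m\}$, let $B_S$ consist of the rows of $B$ indexed by $S$. We call $S$ *augmenting* if $A+B_S^TB_S$ is positive definite, or equivalently if $B_S$ is injective on $\ker(A)$.

Inserting a positive definite weight matrix does not change this property.

**Definition 1.2 (Product model).** For $\kappa,\tau\ge1$, the class $\mathcal C(\kappa,\tau)$ consists of the pairs $(A,B)$ as above such that the nonzero eigenvalues of $A$ lie in $[1/\kappa,1]$, $\|B\|\le1$, and $\|Bz\|\ge\|z\|/\tau$ on $\ker(A)$. An algorithm is given $B,k,\kappa,\tau$ and an integer $p\ge0$. It accesses $A$ through adaptively chosen products $v\mapsto Av$ and seeks an augmenting set with at most $k+p$ elements. It may use randomness and exact real arithmetic. Only the products are counted.

The inequality on $\ker(A)$ holds whenever $\tau\ge\|\mathcal K^{-1}\|$.

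Two standard approaches apply in this model. One can compute a null space basis with about $k$ projections and select rows from it [1, 10]. Alternatively, one can estimate leverage scores with $O(\log m)$ projections and sample $O(k\log k)$ rows [13]. The closest lower bounds concern rank testing without a bound on conditioning [14], eigenvalues and linear systems [6], low-rank approximation [17], and column selection without access to the transpose [11]. To our knowledge, the trade-off below does not appear in the literature.

Section 2 treats two special cases. Section 3 proves the lower bound, and Section 4 gives the matching algorithm. Table 1 collects the results.

| Assumption on $B$ | Rows allowed | Products sufficient | Products necessary |
|---|---|---|---|
| minimal independence | $k$ | $\tilde O(\sqrt\kappa)$ (Proposition 2.2) | not studied |
| none | $k$ | $\tilde O(k\sqrt\kappa)$ (Proposition 2.3) | $\Omega(k\sqrt\kappa)$ (Theorem 3.2) |
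| none | $k+p$ | $\tilde O\big(\frac{k\sqrt\kappa}{p+1}\big)$ (Theorem 4.5) | $\Omega\big(\frac{k\sqrt\kappa}{p+1}\big)$ (Theorem 3.2) |

*Table 1. Worst-case cost on $\mathcal C(\kappa,\tau)$ for bounded $\tau$ and success probability $2/3$, when $k\ge70(p+1)$ and $m\ge2k\sqrt\kappa$. The symbol $\tilde O$ hides powers of $\log m$.*

## 2. Row selection in special cases

Let the columns of $U\in\mathbb R^{m\times k}$ be an orthonormal basis of $B\ker(A)$. Write $u_i^T$ for the rows of $U$, and set $P=UU^T$. Then
$$
\|B_Sz\|^2\ge\lambda_{\min}(U_S^TU_S)\,\|Bz\|^2\qquad(z\in\ker(A)),\tag{2.1}
$$
and $S$ is augmenting exactly when $U_S$ has rank $k$.

Throughout, $L=C_0\ln(2m)$ and $\delta=(mL)^{-C_1}$, where $C_0$ and $C_1$ are sufficiently large absolute constants.

### 2.1. Applying the projector

We use the standard fact that a Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm.

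**Lemma 2.1.** *For $(A,B)\in\mathcal C(\kappa,\tau)$, there is a symmetric $\tilde P$ with $\|\tilde P-P\|\le\delta$ that can be applied to a vector using $O(\tau\sqrt\kappa\log^2(2m\tau))$ products with $A$.*

*Proof.* For $K\ge1$ and $0<\eta<1/2$, the square of a scaled Chebyshev polynomial gives a polynomial $\phi_{K,\eta}$ of degree $O(\sqrt K\log(1/\eta))$ that equals 1 at zero, maps $[0,1]$ into itself, and is at most $\eta$ on $[1/K,1]$.

Let $\Pi$ be the orthogonal projector onto $\ker(A)$. The matrices $C=B\Pi B^T$ and $\tilde C=B\phi_{\kappa,\eta}(A)B^T$ have spectra in $[0,1]$ and differ by at most $\eta$ in norm. The range of $C$ is that of $P$, and its nonzero eigenvalues are at least $\tau^{-2}$.

Take $\phi=\phi_{\tau^2,\delta/2}$, of degree $d$, and set $\tilde P=I-\phi(\tilde C)$. Markov's polynomial inequality gives $|\phi'|\le d^2$ on $[0,1]$, so
$$
\|\tilde P-P\|\le\delta/2+d^2\sqrt m\,\eta.
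$$
Choose $\eta=\delta/(2d^2\sqrt m)$. The cost is the product of the two degrees. ∎

We call one application of $\tilde P$ a *projection*.

### 2.2. Selection under minimal independence

**Proposition 2.2.** *If $(A,B)\in\mathcal C(\kappa,\tau)$ is minimally independent, then one projection finds an augmenting set of size $k$.*

*Proof.* All but $k$ rows of $B$ vanish on $\ker(A)$, so $P$ is the coordinate projector onto the remaining $k$ indices. These are the indices at which $\tilde P(1,\dots,1)^T$ exceeds $1/2$. ∎

### 2.3. Selection from a computed basis

Without minimal independence, the usual maximal volume argument applies.

**Proposition 2.3.** *For $(A,B)\in\mathcal C(\kappa,\tau)$, $k$ projections suffice to find, with probability at least $9/10$, a set $S$ of size $k$ with $\lambda_{\min}(U_S^TU_S)\ge1/(4km)$.*

*Proof.* Form $Y=\tilde P\Gamma$ for a standard Gaussian $\Gamma\in\mathbb R^{m\times k}$. With probability at least $9/10$, both $\|\Gamma\|$ and $\|(U^T\Gamma)^{-1}\|$ are $O(m)$. Then $\tilde U=Y(U^T\Gamma)^{-1}$ is within $O(m^2\delta)$ of $U$.

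Choose $S$ to maximize $|\det Y_S|$. By Cramer's rule, the entries of $YY_S^{-1}=\tilde U\tilde U_S^{-1}$ are at most 1 in magnitude. Thus $\sigma_{\min}(\tilde U_S)\ge\sigma_{\min}(\tilde U)/\sqrt{km}$, and hence $\sigma_{\min}(U_S)\ge1/(2\sqrt{km})$. ∎

The maximization can be replaced by a polynomial-time search at the cost of a constant factor [10].

## 3. A lower bound for row selection

The hard instances are block diagonal. Their total nullity is known, but its distribution among the blocks is hidden. An algorithm must either learn the nullity of a block or spend extra rows on it.

### 3.1. Products with a random block

We first identify what products reveal about the rank of one block. Part (a) is the Wishart conditioning argument of [6], whose rectangular form also appears in [17].

**Lemma 3.1.** *Let $q<\rho<w$, and let $M\in\mathbb R^{w\times w}$ be either*

*(a) $XX^T$, where $X\in\mathbb R^{w\times\rho}$ is standard Gaussian; or*

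*(b) the orthogonal projector onto a uniformly random subspace of dimension $\rho$, where also $q<w-\rho$.*

*The answers to $q$ adaptive products with $M$ can be generated from independent variables $\xi_i\sim\chi^2_{\rho-i}$, $0\le i<q$, together with independent $\xi_i'\sim\chi^2_{w-\rho-i}$ in case (b). The randomized rule that generates the answers from these variables does not depend on $\rho$.*

*Proof.* In each case we maintain a known subspace $\mathcal V_i$, starting with $\mathcal V_0=\mathbb R^w$, such that the action of $M$ on $\mathcal V_i^\perp$ is known. It suffices to answer for the normalized component $v$ of the next query in $\mathcal V_i$. If this component vanishes, we use any unit vector $v\in\mathcal V_i$.

(a) We maintain $M=\sum_{j<i}c_jc_j^T+X_iX_i^T$, where the $c_j$ have been revealed. Conditionally on the past, $X_i$ has $\rho-i$ independent standard Gaussian columns in $\mathcal V_i$.

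Put $\xi_i=\|X_i^Tv\|^2$ and $\mathcal V_{i+1}=\mathcal V_i\cap v^\perp$. Multiply $X_i$ on the right by an orthogonal matrix, depending only on $X_i^Tv$, so that this vector becomes $\sqrt{\xi_i}\,e_1$. The components of the columns in $\mathcal V_{i+1}$ remain independent standard Gaussians. The first column is therefore $c_i=\sqrt{\xi_i}\,v+g$, with $g$ standard Gaussian in $\mathcal V_{i+1}$. Reveal it, and let the other columns form $X_{i+1}$. This determines $Mv$.

(b) We maintain that $\mathcal V_i$ is invariant under $M$ and has dimension $w-2i$. Conditionally on the past, $M$ restricts to a uniformly random projector of rank $\rho-i$ on $\mathcal V_i$. Then
$$
Mv=\beta v+\sqrt{\beta(1-\beta)}\,v',
$$
where $\beta=\|Mv\|^2$ has the law of $\xi_i/(\xi_i+\xi_i')$. By invariance under orthogonal maps fixing $v$, the unit vector $v'$ is uniform in $\mathcal V_i\cap v^\perp$ and independent of $\beta$.

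The span of $v,v'$ is invariant under $M$, and $M$ has rank one on it. Let $\mathcal V_{i+1}$ be its orthogonal complement in $\mathcal V_i$. Invariance under orthogonal maps fixing $v$ and $v'$ gives the required conditional law on $\mathcal V_{i+1}$. ∎

We also recall two Gaussian estimates [12, Propositions 10.1, 10.3 and 10.4]. If $X\in\mathbb R^{w\times\rho}$ is standard Gaussian and $w-\rho\ge h\ge4$, then
$$
\Pr\big(\|X\|>3\sqrt w\big)\le e^{-w/2},\qquad
\Pr\Big(\sigma_{\min}(X)<\frac{h}{3e\sqrt w}\Big)\le3^{-5}.\tag{3.1}
$$

### 3.2. Hiding the distribution of the nullity

**Theorem 3.2.** *Let $\kappa\ge1$, $p\ge0$, $k\ge70(p+1)$ and $n\ge m\ge2k\sqrt\kappa$, and set $B=[\,I_m\ \ 0\,]$. Suppose that a randomized algorithm makes at most*
$$
q\le10^{-6}\,\frac{k\sqrt\kappa}{p+1}
$$
*products. Then there is an $A$ of nullity $k$, with $(A,B)\in\mathcal C(\kappa,1)$, on which it returns an augmenting set of size at most $k+p$ with probability at most $2^{-(p+1)}$. The corresponding $\mathcal K$ has condition number at most $(3+\sqrt5)/2$.*

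*Proof.* Set $t=7(p+1)$ and $h=\lfloor k/(2t)\rfloor-1$. Then $h\ge4$ and $h\ge k/(21(p+1))$.

*The instances.* Draw $\sigma\in\{0,1\}^t$ uniformly, and let
$$
A=\operatorname{diag}(M_1,M_1',\dots,M_t,M_t',0,I).
$$
Given $\sigma$, the first $2t$ blocks are independent and have order $w$. The nullities of $(M_j,M_j')$ are $(h,h+2)$ if $\sigma_j=0$ and $(h+2,h)$ otherwise. The zero block has order $k-2t(h+1)$, so $A$ has nullity $k$. Put $a=w-h-2$. The blocks are chosen as follows.

- If $\kappa<10^4$, take $w=2h+2$ and use uniformly random projectors. Here $a=h$.
- If $\kappa\ge10^4$, take $w=\lfloor h\sqrt\kappa/25\rfloor\ge4h$ and use blocks $XX^T/(9w)$. Here $a\ge5w/8\ge h\sqrt\kappa/50$.

In both cases $q\le a/80$, and the blocks preceding $I$ have total order at most $2k\sqrt\kappa\le m$. In particular, $B$ is isometric on $\ker(A)$.

Call a block *admissible* if its nonzero eigenvalues lie in $[1/\kappa,1]$. Projectors are always admissible. By (3.1) and $9e<25$, each Gaussian block is admissible with probability at least $0.99$.

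When all blocks are admissible, $(A,B)\in\mathcal C(\kappa,1)$. Every eigenvalue of $\mathcal K$ is then 1 or $(\alpha\pm\sqrt{\alpha^2+4})/2$ for some $\alpha\in[0,1]$. This gives the bound on the condition number.

*One set serves few instances.* Say that $S$ *fits* $\sigma$ if $|S|\le k+p$ and $S$ contains at least as many indices from each block as that block's nullity. Every successful output fits $\sigma$.

A set that fits some $\sigma$ contains every index of the zero block and at least $2h+2$ indices from each pair. This accounts for $k$ indices. To accommodate both values of $\sigma_j$, it needs at least $2h+4$ indices from pair $j$, which can happen for at most $p/2$ pairs. Hence
$$
\text{each set fits at most }2^{p/2}\text{ vectors }\sigma.\tag{3.2}
$$

*The products reveal little.* A product with $A$ amounts to one product with each block. Generate the answers by Lemma 3.1, and let $\Pr_\sigma$ be the resulting law. Each variable $\xi_i$ or $\xi_i'$ has $a-i$ or $a-i+2$ degrees of freedom, and at most $2qt$ variables have the larger number.

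Let $\Pr_*$ be the law obtained by running the same rule with $a-i$ degrees of freedom for every variable. This law does not depend on $\sigma$.

The density of $\chi^2_{d+2}$ relative to $\chi^2_d$ is $\xi/d$, whose second moment under $\chi_d^2$ is $1+2/d$. Since $a-i\ge a/2$, independence gives
$$
\mathbb E_*\Big(\frac{d\Pr_\sigma}{d\Pr_*}\Big)^2\le(1+4/a)^{2qt}\le e^{t/10}.
$$
Let $S$ be the output. The Cauchy–Schwarz inequality and (3.2) yield
$$
2^{-t}\sum_\sigma\Pr{}_\sigma(S\text{ fits }\sigma)
\le e^{t/20}\Big(2^{-t}\sum_\sigma\Pr{}_*(S\text{ fits }\sigma)\Big)^{1/2}
\le e^{t/20}\,2^{-t/4}.
$$
All blocks are admissible with probability at least $0.99^{2t}$. Conditionally on this event, the success probability is therefore at most
$$
0.99^{-2t}e^{t/20}2^{-t/4}\le e^{-t/10}\le2^{-(p+1)}.
$$
Some admissible instance has success probability no larger than this average. ∎

**Remark 3.3.** For $p=0$, the theorem applies to every method that produces the block $B_2$ of $\mathcal P_{3,T}$. That preconditioner can be formed from $\ker(B_2)$ in place of $\ker(A)$ [4, Section 4]. In the worst case this saves at most logarithmic factors in products, since an approximate basis of $\ker(A)$ costs $O(k\sqrt\kappa\log n)$.

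**Remark 3.4.** For $\kappa=1$, the hard matrix $A$ is a projector. One product then suffices to project onto $\ker(A)$, to solve with $A+\gamma B^TB$ for any $\gamma>0$, or to solve with $\mathcal K$. Thus $\Omega(k/(p+1))$ operations remain necessary even if each of these is charged unit cost.

## 4. Row selection in the general case

We now show that the dependence on $p$ in Theorem 3.2 is correct. We must select almost $k$ rows in few batches, while keeping the total redundancy below $p$.

The procedure draws on adaptive sampling [7], the filtering of randomly proposed blocks [8], resolvent potentials [2], and the passage to random principal submatrices [3]. Its last step is leverage score sampling [13]. The main restriction is that we cannot afford to form $U$, or even the Gram matrix of one batch.

We recall two consequences of the matrix Chernoff inequality [16, Theorem 1.1].

**Lemma 4.1.** *Let $Y$ be a finite sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $r$.*

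*(a) If $\|\mathbb EY\|\le r$, then $\Pr(\|Y\|>Lr)\le d\,2^{-L}$.*

*(b) If $\mathbb EY=I$, then $\Pr(\lambda_{\min}(Y)<1/2)\le d\,e^{-1/(8r)}$.*

We also use Gaussian *probing*. For a fixed matrix $F$ with at most $m$ rows, average the squared entries of $Fg$ over $O(L/\varepsilon^2)$ independent standard Gaussian vectors $g$. By the $\chi^2$ tail bound, this gives all squared row norms to relative error $\varepsilon$, except with probability $2me^{-L}$.

### 4.1. The selection procedure

Assume for now that $L^8\le p\le k$, and set
$$
\gamma=1/L,\qquad x_*=p/L^2,\qquad \lambda=(x_*/k)^2,\qquad T=\lceil L^{12}\rceil.
$$
First probe $\tilde P$ with $O(L)$ vectors to obtain numbers $\mu_i$ satisfying
$$
\|u_i\|^2+k/m\le\mu_i\le2(\|u_i\|^2+k/m).
$$
We condition on this event, which fails with probability at most $2me^{-L}$. With $v_i=u_i/\sqrt{\mu_i}$ and $\mu=\sum_i\mu_i$, we have
$$
\|v_i\|\le1,\qquad \sum_i\mu_iv_iv_i^T=I,\qquad k/m\le\mu_i\le4,\qquad \mu\le4k.\tag{4.1}
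$$

The procedure maintains a list $\mathcal I$ of indices, initially empty, in which repetitions are allowed. Define
$$
x=k-|\mathcal I|,\qquad G=\sum_{i\in\mathcal I}v_iv_i^T,\qquad R=\lambda(G+\lambda I)^{-1},\qquad d_i=\lambda+v_i^TRv_i.
$$
The matrix $R$ is a regularized projector onto the directions not yet covered. While $x>x_*$, and for at most $T$ rounds, do the following.

1. Compute estimates with $d_i\le\tilde d_i\le(1+\gamma^3)d_i$, and put $\tilde D=\sum_i\mu_i\tilde d_i$.
2. Draw $b=\lceil\gamma^6x\rceil$ independent indices $i_1,\dots,i_b$ with probabilities $\mu_i\tilde d_i/\tilde D$. With $V=[v_{i_1}\cdots v_{i_b}]$ and $\Delta=\operatorname{diag}(\tilde d_{i_j})$, define
$$
E=\Delta^{-1/2}(\lambda I+V^TRV)\Delta^{-1/2}-I,\qquad f_j=\|Ee_j\|^2.
$$
3. Estimate the $f_j$. Mark a set of positions that includes every $j$ with $f_j\le\gamma^3/2$ and no $j$ with $f_j>\gamma^3$.
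4. Draw independent Bernoulli variables $\epsilon_1,\dots,\epsilon_b$ of mean $\gamma^5$. Let $J$ be the set of marked positions with $\epsilon_j=1$, and append the indices $i_j$, $j\in J$, to $\mathcal I$.

After the last round, repeat step 1 and choose each index $i$ independently with probability $\pi_i=\min\{1,L\mu_i\tilde d_i\}$. Return the set $S$ of indices that are chosen here or occur in $\mathcal I$.

Since $x>x_*\ge L^6$ at the start of a round, we always have $b\le2\gamma^6x$.

**Lemma 4.2.** *If $\|G\|\le TL$, steps 1 and 3 can be performed with $O(L^{17}k/p)$ projections and failure probability $O(me^{-L})$.*

*Proof.* Write $G=U^T\Lambda U$, where $\Lambda$ is a known nonnegative diagonal matrix with $\|\Lambda\|\le m$. Put $\psi(s)=\sqrt{\lambda/(s+\lambda)}$. Then
$$
F:=UR^{1/2}U^T=P\,\psi(P\Lambda P),\qquad d_i=\lambda+\|e_i^TF\|^2/\mu_i.
$$

The function $\psi$ is analytic and bounded by $\sqrt2$ inside the ellipse with foci $0$ and $TL+1$ that passes through $-\lambda/2$. By Bernstein's approximation theorem [15, Theorem 8.2], a polynomial $\tilde\psi$ of degree
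$$
O\big(L\sqrt{TL/\lambda}\big)=O(L^{10}k/p)
$$
approximates it within $\delta$ on $[0,TL+1]$.

This interval contains the spectrum of $\tilde P\Lambda\tilde P$. Moreover, $\psi$ is $\lambda^{-1}$-Lipschitz on $[0,\infty)$, and $\lambda\ge m^{-2}$. Thus $\tilde F=\tilde P\,\tilde\psi(\tilde P\Lambda\tilde P)$ satisfies $\|\tilde F-F\|=O(m^4\delta)$. For large $C_1$, this error is negligible compared with $\gamma^3\lambda\mu_i$. Probing $\tilde F$ with $O(L^7)$ vectors therefore implements step 1.

The $(j,l)$ entry of $V^TRV$ is $(F^2)_{i_ji_l}/\sqrt{\mu_{i_j}\mu_{i_l}}$. Hence two applications of $\tilde F$ apply a matrix within $O(m^8\delta)$ of $E$. Probing it with $O(L)$ vectors implements step 3. ∎

### 4.2. Analysis of one round

Call a round *good* if steps 1 and 3 meet their specifications and the following hold:

- the principal submatrix $E_{JJ}$ has norm at most $\gamma$;
- neither $\|G\|$ nor the multiplicity of any index in $\mathcal I$ increases by more than $L$.

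To measure the redundancy of the list, set
$$
D=\sum_i\mu_id_i=\lambda\mu+\operatorname{tr}R,\qquad \Omega=D-x,\qquad g_i=\lambda+v_i^T(R-R^2)v_i.
$$
Since $\operatorname{rank}G\le k-x$, at least $x$ eigenvalues of $R$ equal 1, and the others lie in $(0,1]$. Consequently,
$$
0<\sum_i\mu_ig_i=\lambda\mu+\operatorname{tr}(R-R^2)\le\Omega.\tag{4.2}
$$
In particular, $\tilde D\ge D\ge x$ whenever step 1 succeeds.

**Lemma 4.3.** *Condition on a history of good rounds. The next round is good except with probability $O(m2^{-L})$. Conditionally on any successful outcome of step 1, each position satisfies $\Pr(f_j>\gamma^3/2)\le\gamma$.*

*Proof.* Lemma 4.2 controls steps 1 and 3. Put $a_j=R^{1/2}v_{i_j}/\tilde d_{i_j}^{1/2}$. By (4.1),
$$
\|a_j\|\le1,\qquad \mathbb E\,a_ja_j^T=R/\tilde D\preceq I/x.
$$
We have $|E_{jj}|\le\gamma^3$ and $E_{jl}=a_j^Ta_l$ for $l\ne j$. Thus
$$
\mathbb Ef_j\le\gamma^6+(b-1)/x\le2\gamma^6,
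$$
and Markov's inequality proves the second assertion.

By Lemma 4.1(a), $\|\sum_ja_ja_j^T\|\le L$ except with probability $m2^{-L}$. The matrix $E+I$ is the sum of $\lambda\Delta^{-1}\preceq I$ and the Gram matrix of the $a_j$. Hence $\|E\|\le L$ on this event.

Fix such a draw of the indices, and consider
$$
Y=\sum_{j:\,f_j\le\gamma^3}\epsilon_j\,Ee_je_j^TE.
$$
Each summand has norm at most $\gamma^3$, and $\|\mathbb EY\|\le\gamma^5L^2=\gamma^3$. Lemma 4.1(a) gives $\|Y\|\le\gamma^2$ except with probability $m2^{-L}$. When step 3 succeeds, $\|E_{JJ}\|^2\le\|Y\|\le\gamma^2$.

Finally, $\tilde d_i\le3$ and $\mu_i\le4$. The matrices $\operatorname{diag}(v_{i_j}v_{i_j}^T,\ e_{i_j}e_{i_j}^T)$ therefore have norm at most 1 and expectation at most $12I/x$. Since $12b/x\le1$, Lemma 4.1(a) bounds their sum by $LI$ except with probability $2m2^{-L}$. This controls both $G$ and the multiplicities. ∎

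The next lemma shows that the redundancy grows only about as fast as $1/x$. The exponent must be close to 1, since a larger constant would force a smaller $\lambda$ and a higher power of $k/p$ in the cost.

**Lemma 4.4.** *Let $\theta=1+4\gamma$, and let primes denote values after a round. Conditionally on a history of good rounds,*
$$
\mathbb E\big[\mathbf 1_{\rm good}\,\Omega'(x')^\theta\big]\le\Omega x^\theta,\qquad
\mathbb E\big[\mathbf 1_{\rm good}\,x'\big]\le(1-\gamma^{11}/2)\,x.
$$

*Proof.* Condition also on a successful outcome of step 1. Let $V_J$ consist of the columns of $V$ indexed by $J$, and put $H=\lambda I+V_J^TRV_J$. The Woodbury identity gives $R'=R-RV_JH^{-1}V_J^TR$. Since $x'=x-|J|$,
$$
\Omega'-\Omega=|J|-\operatorname{tr}\big(H^{-1}V_J^TR^2V_J\big)
=\operatorname{tr}\Big(H^{-1}\big[\lambda I+V_J^T(R-R^2)V_J\big]\Big).
$$
The bracketed matrix is positive semidefinite, with diagonal entries $g_{i_j}$. In a good round, $H\succeq(1-\gamma)\Delta_{JJ}$. Therefore
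$$
\Omega'-\Omega\le Z:=\frac1{1-\gamma}\sum_{j=1}^b\epsilon_j\frac{g_{i_j}}{\tilde d_{i_j}}.
$$
A good round also has $x'\le(1-y)x$, where
$$
y=\frac1x\,\#\{j:\epsilon_j=1,\ f_j\le\gamma^3/2\}\le\gamma.
$$

Both $Z$ and $y$ are defined whether or not the round is good. Put $\alpha=\gamma^5b/x\ge\gamma^{11}$. By (4.2) and Lemma 4.3,
$$
\mathbb EZ\le\frac{\alpha\Omega}{1-\gamma},\qquad \mathbb Ey\ge(1-\gamma)\alpha.
$$
The bound on $\mathbb Ey$ proves the second assertion.

For the first, the mean value theorem gives $(1-y)^\theta\le1-\theta(1-\gamma)y$. Hence
$$
\begin{aligned}
\mathbb E\big[\mathbf 1_{\rm good}\,\Omega'(x')^\theta\big]
&\le x^\theta\,\mathbb E\big[\Omega(1-y)^\theta+Z\big]\\
&\le\Omega x^\theta\Big(1-\theta(1-\gamma)^2\alpha+\frac{\alpha}{1-\gamma}\Big).
\end{aligned}
$$
The last factor is at most 1, because $(1+4\gamma)(1-\gamma)^3\ge1$ for $\gamma\le1/12$. ∎

### 4.3. Cost and conditioning of the selected rows

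We can now prove the upper bound.

**Theorem 4.5.** *There is a randomized algorithm with the following property. For $(A,B)\in\mathcal C(\kappa,\tau)$ with $A$ of nullity $k$, and for $0\le p\le k$, it uses $O(L^{29}k/(p+1))$ projections, and hence*
$$
O\Big(\frac{k\,\tau\sqrt\kappa}{p+1}\,L^{29}\log^2(2m\tau)\Big)
$$
*products with $A$. With probability at least $2/3$, it returns an augmenting set $S$ with $|S|\le k+p$ and*
$$
\|B_Sz\|^2\ge\frac{(p+1)^2}{L^{18}\,km}\,\|Bz\|^2\qquad(z\in\ker(A)).\tag{4.3}
$$

*Proof.* If $p<L^8$, use Proposition 2.3 and (2.1). Otherwise run the procedure of Section 4.1. The polynomial degrees and numbers of probes in Lemma 4.2 are fixed in advance, so the cost bound holds on every run.

*The rounds.* By Lemma 4.3, all rounds are good except with probability $O(Tm2^{-L})$. By the second inequality of Lemma 4.4, the probability that $T$ good rounds leave $x>x_*$ is at most $ke^{-L/2}$.

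Consider the process $\Omega x^\theta$, set to zero after a round that is not good and held fixed after termination. By Lemma 4.4, it is a nonnegative supermartingale. Its initial value is $\lambda\mu k^\theta\le4\lambda k^{1+\theta}$. With probability at least $9/10$, its final value is therefore at most $40\lambda k^{1+\theta}$.

Assume these events occur. At termination, $x_*/2\le x\le x_*$. Since $k^{4\gamma}\le2$,
$$
\Omega\le40\lambda k\,(k/x)^\theta\le160\lambda k^2/x_*=160x_*.
$$
Thus $D\le161x_*$. By Lemma 4.2, the final estimates $\tilde d_i$ are accurate except with probability $O(me^{-L})$.

*The size of $S$.* The expected number of indices chosen in the last step is at most $L\tilde D\le200p/L$. This number exceeds $p$ with probability at most $200/L$. Otherwise $|S|\le k+p$, since $|\mathcal I|<k$.

*The conditioning.* Let $\omega_i=1/\pi_i$ if $i$ is chosen in the last step, and $\omega_i=0$ otherwise. The matrix
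$$
Y=(I-R)+\sum_i\omega_iR^{1/2}u_iu_i^TR^{1/2}
$$
has expectation $I$. A term with $\pi_i<1$ has norm at most $\mu_id_i/\pi_i\le1/L$. The remaining terms are deterministic and can be divided into positive semidefinite pieces of norm at most $1/L$. By Lemma 4.1(b), $Y\succeq I/2$ except with probability $ke^{-L/8}$.

Multiplying on both sides by $R^{-1/2}$ and using $R^{-1}=I+G/\lambda$, we obtain
$$
G/\lambda+\sum_i\omega_iu_iu_i^T\succeq I/2.\tag{4.4}
$$
Each index occurs at most $TL$ times in $\mathcal I$. Also $\mu_i\ge k/m$ and $\tilde d_i\ge\lambda$, so $\omega_i\le m/(\lambda k)$. The left side of (4.4) is therefore at most
$$
\frac{(TL+1)m}{\lambda k}\,U_S^TU_S.
$$
It follows that
$$
\lambda_{\min}(U_S^TU_S)\ge\frac{\lambda k}{2(TL+1)m}\ge\frac{(p+1)^2}{L^{18}km},
$$
and (2.1) gives (4.3).

The total failure probability is at most $1/10+200/L+O(Tme^{-L/8})$. This is below $1/3$ when $C_0$ is large. ∎

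**Remark 4.6.** When $U$ is given explicitly and $1\le p\le k$, the barrier method of [1] guarantees $\lambda_{\min}(U_S^TU_S)$ of order at least $p^2/(km)$. The theorem recovers this guarantee up to logarithmic factors without being given $U$.

**Remark 4.7.** Extra rows are compatible with fast outer convergence. For any augmenting $S$, put $A_S=A+B_S^TB_S$. The preconditioner $\operatorname{diag}(A_S,BA_S^{-1}B^T)$ places the eigenvalues of the preconditioned matrix in $[-1,\frac{1-\sqrt5}2]\cup[1,\frac{1+\sqrt5}2]$ [9, Theorem 2.5].

## 5. Discussion and conclusions

For bounded $\tau$, $k\ge70(p+1)$ and $m\ge2k\sqrt\kappa$, the worst-case cost of finding $k+p$ augmenting rows is $k\sqrt\kappa/(p+1)$ products, up to powers of $\log m$. Under minimal independence, the splitting used in [4] takes one projection. Without that assumption it can be essentially as expensive as computing the null space. Allowing any fixed positive fraction of extra rows reduces the cost to polylogarithmically many projections.

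The obstruction comes from using actual rows of $B$. For a Gaussian $\Gamma\in\mathbb R^{m\times k}$, the rank-$k$ augmentation $A+B^T\Gamma\Gamma^TB$ is almost surely positive definite and requires no products, but it is generally dense.

The lower bound concerns the product model, so it does not restrict methods that read the entries of $A$ or know its null space from a discretization. The logarithmic factor in Theorem 4.5 is far too large for practical use, and that theorem serves to show that the lower bound is sharp up to such factors. Reducing this factor, and determining the correct dependence on $\tau$, remain open.
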